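# Lower Bounds for the Convergence of Scattering Coefficients of Multifractal Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized second order scattering coefficients of a cascade reach a plateau as the gap $l$ between their two scales grows. We study how fast. The wavelets are complex and compactly supported. The cascades are non-degenerate and log-infinitely divisible, with a nonzero Gaussian part and bounded jumps of finite intensity. For all the resulting random walks, and for the measures with $\zeta'(2)>0$, the distance to the plateau is $(C+o(1))2^{-(1-\mu)l}$, where $\mu$ is the intermittency factor. In the log-normal case $C>0$ for every wavelet. For every wavelet we also construct random walks with $C>0$ and $1-\mu$ arbitrarily small, which disproves an error estimate stated by Bruna, Mallat, Bacry and Muzy. For measures with $\zeta'(2)\le0$ we prove an upper bound only.

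## 1 Introduction

Multiplicative cascades model signals whose activity comes in bursts at every scale, such as turbulent dissipation or the volatility of prices. The strength of the bursts is summarized by the intermittency factor $\mu$. It is the exponent at which the second moment of a wavelet modulus outgrows its squared first moment at fine scales.

Bruna, Mallat, Bacry and Muzy [3] analyze cascades with the scattering transform [11], which requires first moments only. For a Multifractal Random Measure (MRM) whose scaling function satisfies $\zeta(2)>1$, their Theorem 4.3 shows that the normalized second order coefficients $\widetilde SX(l)$ converge to a constant $\widetilde K$. The journal version [4, Theorem 4.2] keeps this hypothesis and states no rate. For the Multifractal Random Walk (MRW) built on such a measure, Theorem 4.4 of [3] states without proof that

$$\widetilde SX(l)=\widetilde K+O(2^{-\nu l})\quad\text{for all }\nu<1/2 .\tag{1}$$

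Their Theorem 4.5 recovers $\mu$ from $\widetilde SX$, with the help of correction factors that involve second moments.

This paper shows that the exponent in (1) should be $1-\mu$, for the cascades and wavelets specified in Section 2.1. Section 2.2 gives an expansion of $\widetilde SX(l)$ to this order, valid for all the walks and for the measures with $\zeta'(2)>0$. It also proves convergence without the hypothesis $\zeta(2)>1$.

A lower bound requires the leading constant to be nonzero, which is delicate because it is a difference of two variances. Section 3.1 proves that it is positive for every wavelet in the log-normal case. Section 3.2 proves that each walk has a wavelet for which it is nonzero. Section 3.3 shows that (1) fails for every wavelet, and that no smaller positive exponent repairs it. Section 4 derives a formula for $\mu$ without correction factors. For log-normal measures, this formula holds when $\mu<2/3$ and fails when $2/3<\mu<1$.

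Convergence and fluctuations of sums of powers of cascade increments are studied in [5, 10, 12]. Here the fluctuations have root mean square of order $2^{-(1-\mu)l/2}$, and we compute a bias of the order of their square. The threshold $2/3$, and the exponent of our upper bound beyond it, are those of the pre-freezing transition for averaged participation ratios, predicted by Fyodorov [7] and proved by Wong [13]. The proofs use Lindeberg's replacement method across scales, smooth kernels of the type studied in [1], and the changes of probability introduced in [9].

**Notations:** We write $U(g)=\int g\,dU$ for a measure or a noise $U$, and identify a function with the measure of which it is the density. We set $\psi^\varepsilon(t)=\varepsilon^{-1}\psi(t/\varepsilon)$, $\psi_j=\psi^{2^j}$ and $I_t=[t-\varepsilon/2,t+\varepsilon/2]$. Constants $C$ may change from line to line and never depend on the scales.

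## 2 Scattering of Multifractal Cascades

Section 2.1 fixes the hypotheses, which hold throughout the paper. Section 2.2 reduces the rate of convergence to a comparison of second moments.

### 2.1 Random Measures and Random Walks

A *wavelet* is a continuous complex function $\psi$ with zero integral and support in $[-1/2,1/2]$, whose real and imaginary parts are linearly independent.

Give the half-plane $\{(u,s):s>0\}$ the area $|\mathcal R|=\int_{\mathcal R}s^{-2}du\,ds$. Let $P$ be an independently scattered noise with $\mathbf E(e^{qP(\mathcal R)})=e^{F(q)|\mathcal R|}$, where

$$F(q)=\frac{\lambda^2}{2}(q^2-q)+\int\big(w^q-1-q(w-1)\big)\,\Pi(dw),\qquad \zeta(q)=q-F(q).\tag{2}$$

We assume that

**(H)** $\lambda>0$, $\Pi$ is a finite measure with compact support in $(0,\infty)$, and $\zeta'(1)>0$.

The log-normal case is $\Pi=0$ with $0<\lambda^2<2$.

Let $\Gamma(t)=\{(u,s):|u-t|\le\min(s,T)/2\}$. The MRM $M$ of integral scale $T$ is the limit of $\exp P(\Gamma(t)\cap\{s>a\})\,dt$ as $a\to0$. By [2, Theorems 2–4], $\mathbf E(M(J))=|J|$ for every interval $J$, and $\mathbf E(M(J)^q)<\infty$ if $\zeta(q)>1$. Moreover, for $s<1$,

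$$\{M(sJ)\}_{J\subset[0,T]}\overset d=A_s\{M(J)\}_{J\subset[0,T]},\qquad\mathbf E(A_s^q)=s^{\zeta(q)},\tag{3}$$

where $A_s$ is independent of $M$. The cones over an interval of length $\tau\le T$ share a region of area $\ln(T/\tau)$.

We treat two processes together. For the measure, $X=dM$ and we set $\alpha=1$. For the walk, $X=dB(M)$ with $B$ an independent Brownian motion, and we set $\alpha=1/2$. In the second case, given $M$, $X$ is a Gaussian white noise of intensity $M$. Define

$$\mu=2\zeta(\alpha)-\zeta(2\alpha),\qquad\theta=1-\mu,\qquad\xi(q)=q-F(\alpha q)+qF(\alpha).\tag{4}$$

When second moments are finite, (3) shows that $\mathbf E(|X\star\psi_j|^2)/\mathbf E(|X\star\psi_j|)^2$ is proportional to $2^{-j\mu}$. Thus $\mu$ is the intermittency factor of [3]. We also have $\xi(1)=1$ and $\xi(2)=1+\theta$.

Let $V$ be the MRM built from $\alpha P$ and normalized to have mean $dt$. Its scaling function is $\xi$. For the measure, $V=M$ and $\xi=\zeta$. For the walk, convexity gives $F(1/2)\ge-F'(1)/2$, so

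$$\xi'(2)=1-F'(1)/2+F(1/2)\ge\zeta'(1)>0 .$$

The normalized second order coefficients are

$$\widetilde SX(j_1,j_2)=\frac{\mathbf E(||X\star\psi_{j_1}|\star\psi_{j_2}|)}{\mathbf E(|X\star\psi_{j_1}|)} .$$

By (3), when $2^{j_1}+2^{j_2}\le T$ they depend on $j_1,j_2,T$ only through $l=j_2-j_1$. We therefore take $T=1$, $2^{j_2}=1/4$ and $\varepsilon=2^{j_1}=2^{-l-2}$, with $l\ge0$. Setting $f(t)=4\psi(-4t)$ gives

$$\widetilde SX(l)=\mathbf E(|Y(f)|),\qquad Y(t)=\frac{|X\star\psi^\varepsilon(t)|}{\mathbf E(|X\star\psi^\varepsilon|)} .\tag{5}$$

Only the restriction of $X$ to $I=[-1/4,1/4]$ is involved.

### 2.2 Approach to the Plateau

The next theorem is proved in Appendix B.

**Theorem 2.1** *Assume (H). Let $\widetilde K=\mathbf E(|V(f)|)$ and $\kappa=\max_{1\le q\le2}\xi(q)-1>0$. Then*

$$\widetilde SX(l)=\widetilde K+O(2^{-\kappa l}).\tag{6}$$

*Suppose also that $\xi'(2)>0$, as is always the case for the walk. Then there exist $\Lambda>0$ and $\sigma\in\mathbb R$ such that*

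$$\widetilde SX(l)=\widetilde K+(\Lambda\sigma+o(1))\,\varepsilon^{\theta}.\tag{7}$$

*With the same $\sigma$, every continuous real $g$ supported in $[-1/8,1/8]$ satisfies*

$$\mathbf E(Y(g)^2)-\mathbf E(V(g)^2)=(\sigma\|g\|_2^2+o(1))\,\varepsilon^{\theta}.\tag{8}$$

The sign of $\sigma$ can thus be studied through (8). The area of the intersection of two cones gives

$$\mathbf E(V(g)^2)=\iint g(t)g(t')\,|t-t'|^{-\mu}\,dt\,dt' .\tag{9}$$

## 3 Lower Bounds

This section proves that $\sigma\ne0$ in three situations. We fix a nonzero $\mathbf C^1$ function $g\ge0$ supported in $[-1/8,1/8]$.

### 3.1 Log-Normal Cascades

In the log-normal case $\mu=\alpha^2\lambda^2$. For the measure, the condition $\xi'(2)>0$ reads $\lambda^2<2/3$.

**Theorem 3.1** *Let $X$ be a log-normal MRM with $0<\lambda^2<2/3$, or a log-normal MRW with $0<\lambda^2<2$. For every wavelet there exists $C>0$ such that*

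$$\lim_{l\to\infty}2^{(1-\mu)l}\big(\widetilde SX(l)-\widetilde K\big)=C .$$

*Proof:* We must show that $\sigma>0$. For fixed $t$, define the seminorm

$$[\chi]=\frac{\mathbf E\big(|X(\chi\,\psi^\varepsilon(t-\cdot))|\big)}{\mathbf E(|X\star\psi^\varepsilon|)} .$$

It satisfies $[1]=1$ and, by (3), $[\chi]\le C\sup_{I_t}|\chi|$.

By the Cameron–Martin formula, weighting the probability by $V(dv)$ multiplies $M$ by $|\cdot-v|^{-\alpha\lambda^2}$. It therefore multiplies $X$ by $k_v=|\cdot-v|^{-\mu}$. Let $\Phi=\int g(v)k_v\,dv$, and let $\Phi_1$ be the part of this integral over $[t+\varepsilon,t+2\varepsilon]$. The triangle inequality gives

$$\mathbf E\big(Y(t)V(g)\big)=\int g(v)[k_v]\,dv\ \ge\ [\Phi_1]+[\Phi-\Phi_1].$$

Uniformly in $t$, on $I_t$ we have $\Phi=\Phi(t)+O(\varepsilon)$ and $\Phi_1=c\chi+O(\varepsilon)$, where

$$c=g(t)\,\varepsilon^\theta,\qquad\chi(u)=\int_1^2\Big(v-\frac{u-t}{\varepsilon}\Big)^{-\mu}dv .$$

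A second triangle inequality gives $[\Phi(t)-c\chi]\ge\Phi(t)+c-c[1+\chi]$. Hence

$$\mathbf E\big(Y(t)V(g)\big)\ge\Phi(t)+\delta\,g(t)\,\varepsilon^\theta-O(\varepsilon),\qquad\delta=1+[\chi]-[1+\chi].$$

By (3), $\delta$ depends on neither $t$ nor $\varepsilon$. We integrate against $g$ and use (9):

$$\mathbf E(Y(g)^2)-\mathbf E(V(g)^2)\ge2\,\mathbf E\big(V(g)(Y(g)-V(g))\big)\ge2\delta\|g\|_2^2\,\varepsilon^\theta-O(\varepsilon).$$

Since $\theta<1$, (8) gives $\sigma\ge2\delta\ge0$.

Suppose that $\delta=0$. Take $t=0$ and $\varphi(u)=\psi^\varepsilon(-u)$. Equality in the triangle inequality forces $X(\varphi)$ and $X(\chi\varphi)$ to be almost surely collinear. The quadratic form $\operatorname{Im}(\overline{X(\varphi)}X(\chi\varphi))$ then vanishes almost surely. Its symmetric kernel is

$$L(u,v)=\tfrac12\operatorname{Im}\big(\overline{\varphi(u)}\varphi(v)\big)\,\big(\chi(v)-\chi(u)\big).$$

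This kernel is continuous. It is not identically zero, because $\chi$ is strictly increasing and $\varphi$ takes two non-collinear values. Also, $M$ has full support by Lemma A.1.

For the walk, the form has conditional variance $2\iint L^2\,dM\,dM>0$, a contradiction.

For the measure, the laws of $M$ and $e^hM$ on $I$ are equivalent for every smooth $h$ supported in $I$ (Appendix A). So almost surely $\iint L\,d(e^hM)\,d(e^hM)=0$ for a countable dense family of $h$. On $I_0$, the measures $e^hM$ approximate weakly any sum of two Dirac masses. Since $L(u,u)=0$, we get $L\equiv0$, again a contradiction. $\square$

For log-normal walks the exponent $1-\lambda^2/4$ ranges over $(1/2,1)$. Estimate (1) is therefore true for these walks, and no exponent above $1/2$ is valid for all of them.

### 3.2 General Random Walks

For a walk, part of $\sigma$ comes from the Brownian motion. We isolate it with two facts on jointly Gaussian centered complex variables $U,U'$:

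$$0\le\operatorname{Cov}(|U|,|U'|)\le C\big(|\mathbf E(UU')|+|\mathbf E(U\overline{U'})|\big),\qquad\operatorname{Var}(|U|)\ge\tfrac15\mathbf E(|U|^2).\tag{10}$$

To check them, write $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{ix}z)|\,dx$. For real centered Gaussian variables, the Hermite expansion of the absolute value gives $0\le\operatorname{Cov}(|y|,|y'|)\le|\mathbf E(yy')|$, which proves the first fact. The Cauchy–Schwarz inequality in $x$ gives $\mathbf E(|U|)^2\le\frac\pi4\mathbf E(|U|^2)$, which proves the second.

Set $\overline Y=\mathbf E(Y\mid M)$ and

$$\mathcal N(\tau)=\varepsilon^\mu\,\mathbf E\big(\operatorname{Cov}(Y(0),Y(\varepsilon\tau)\mid M)\big).$$

This function is bounded, nonnegative and zero for $|\tau|>1$. By (3) it does not depend on $\varepsilon$. Conditioning on $M$ in (8) yields

$$\sigma=\int\mathcal N(\tau)\,d\tau+\lim_{\varepsilon\to0}\frac{\mathbf E(\overline Y(g)^2)-\mathbf E(V(g)^2)}{\varepsilon^\theta\|g\|_2^2}.\tag{11}$$

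**Lemma 3.2** *Let $A=\mathbf E(M([0,1])^{1/2})$. If $\|\psi-\psi(\cdot-\tau)\|_2^2\le\|\psi\|_2^2/5$, then*

$$\mathcal N(\tau)\ge\frac{\|\psi\|_2^2}{10\,\|\psi\|_\infty^2A^2}.$$

*Proof:* Polarization and (10) give

$$\operatorname{Cov}(|U|,|U'|)\ge\tfrac1{10}\mathbf E(|U|^2+|U'|^2)-\tfrac12\mathbf E(|U-U'|^2).$$

We apply this, given $M$, to $X\star\psi^\varepsilon(0)$ and $X\star\psi^\varepsilon(\varepsilon\tau)$. Since $\mathbf E(|X(\varphi)|^2)=\|\varphi\|_2^2$ for every test function $\varphi$, the mean conditional covariance is at least $\|\psi\|_2^2/(10\varepsilon)$. As $2\zeta(1/2)=1+\mu$, (3) also gives

$$\mathbf E(|X\star\psi^\varepsilon|)^2\le\varepsilon^{-2}\|\psi\|_\infty^2\,\mathbf E\big(M([0,\varepsilon])^{1/2}\big)^2=\varepsilon^{\mu-1}\|\psi\|_\infty^2A^2 .$$

Dividing the two bounds proves the lemma. $\square$

**Theorem 3.3** *For every MRW satisfying (H), there is a smooth wavelet such that $2^{(1-\mu)l}(\widetilde SX(l)-\widetilde K)$ has a finite nonzero limit.*

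*Proof:* Start from a smooth wavelet $\psi$. Cut $[-1/2,1/2]$ into $n$ equal intervals with centers $t_i$. For $s\in\{-1,1\}^n$, define the wavelet

$$\Psi_s(t)=\sum_is_i\,\psi(n(t-t_i)).$$

It has the same $\mathbf L^2$ and $\mathbf L^\infty$ norms as $\psi$. Given $M$, the law of one wavelet coefficient depends only on $|\Psi_s|^2$ and $\Psi_s^2$, hence not on $s$. The last term of (11) is thus the same for all $s$. It suffices to find two sign vectors with different values of $\int\mathcal N_s$, since one of them then has $\sigma\neq0$.

Suppose first that all signs are equal. For a small $\eta>0$ independent of $n$, Lemma 3.2 applies to every $\tau=(k+x)/n$ with $k\in\mathbb Z$, $|k|\le\eta n$ and $|x|\le\eta$. Indeed, a shift by $k/n$ produces a squared distance $2|k|\,\|\psi\|_2^2/n$, and a shift by $x/n$ is controlled by the uniform continuity of $\psi$. These values of $\tau$ have measure at least $2\eta^2$. So $\int\mathcal N_s$ is bounded below by a positive constant independent of $n$.

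Now take independent uniform signs and fix $\varepsilon=1/4$. Choose $q\in(1,2]$ with $\zeta(q)>1$. The variable $M(|\Psi_s^\varepsilon|^2)$ has a fixed mean and a bounded moment of order $q$. By Hölder's inequality its moment of order $1/2$ is bounded below. So is the denominator in (5), uniformly in $n$.

Given $M$, each cross moment in (10) has the form $\sum s_is_{i'}c_{ii'}$. There are at most two indices $i'$ for each $i$, and $|c_{ii'}|\le CM(J_i)$, where the $J_i$ are $n$ intervals of length $\varepsilon/n$. If $|\tau|>1/n$, no term has $i=i'$. The average of $\mathcal N_s(\tau)$ over the signs is then at most

$$C\,\mathbf E\Big(\big(\textstyle\sum_iM(J_i)^2\big)^{1/2}\Big)\le C\Big(\textstyle\sum_i\mathbf E(M(J_i)^q)\Big)^{1/q}\le Cn^{(1-\zeta(q))/q}.$$

Since $\mathcal N_s$ is uniformly bounded, the average of $\int\mathcal N_s$ tends to $0$. This provides the second sign vector when $n$ is large. $\square$

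### 3.3 Arbitrarily Small Exponents

We now fix the wavelet and choose the cascade. For $0<w<1$, take $\Pi=\delta_w$ and $\lambda^2=w$. Then

$$\zeta(q)=1-w^q+qw-\tfrac w2(q^2-q),\qquad\zeta(2)=1+w-w^2>1,\qquad\theta=2\sqrt w-\tfrac54w .$$

Hypothesis (H) holds by concavity of $\zeta$, and so does the hypothesis $\zeta(2)>1$ under which (1) is stated.

**Theorem 3.4** *For every wavelet and every sufficiently small $w$, the MRW with $\Pi=\delta_w$ and $\lambda^2=w$ satisfies*

$$\lim_{l\to\infty}2^{(2\sqrt w-5w/4)\,l}\big(\widetilde SX(l)-\widetilde K\big)\in(0,\infty).$$

*In particular, for every $\nu>0$, the bound $O(2^{-\nu l})$ fails for some MRW with $\zeta(2)>1$.*

*Proof:* A family of random variables is *associated* if any two nondecreasing functions of it have a nonnegative covariance. Independent variables are associated, and the property is preserved by nondecreasing maps and by limits in distribution [6]. Riemann sums of a truncated cascade are nondecreasing functions of finitely many independent values of $P$. The masses of $M$ are therefore associated. This remains true if a fixed region is removed from all the cones.

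Let $|\tau|\le1/4$, and let $\mathcal R$ be the region shared by the cones over the convex hull of $I_0\cup I_\tau$. Its area is $-\ln(|\tau|+\varepsilon)$. On this hull, $M=e^{P(\mathcal R)}M'$ with $M'$ independent of $P(\mathcal R)$. Hence

$$\overline Y(0)=WU,\qquad\overline Y(\tau)=WU',\qquad W=e^{P(\mathcal R)/2}/\mathbf E(e^{P(\mathcal R)/2}),$$

where $U$ and $U'$ are functions of $M'$ with mean $1$. They are continuous and nondecreasing in $M'$, because the mean modulus of a centered Gaussian vector increases with its covariance. Association gives

$$\mathbf E\big(\overline Y(0)\overline Y(\tau)\big)\ge\mathbf E(W^2)=(|\tau|+\varepsilon)^{-\mu}.$$

We have $\int_{\mathbb R}(|\tau|^{-\mu}-(|\tau|+\varepsilon)^{-\mu})\,d\tau=2\varepsilon^\theta/\theta$. By (9), the last term of (11) is thus at least $-2/\theta$. Lemma 3.2, applied for $\tau$ near $0$, then yields

$$\sigma\ge\frac{c_\psi}{A^2}-\frac2\theta,\tag{12}$$

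where $c_\psi>0$ depends only on the wavelet.

It remains to prove that $A^2=o(\sqrt w)$. We adapt the fractional moment argument of [9], with constants independent of $w$. Let $q=9/10$, and let $Z_1,Z_2$ be the masses of the two halves of $[0,1]$. Since $0\le1-\zeta(q)\le w^q$, (3) gives

$$\mathbf E\big(Z_1^q+Z_2^q-(Z_1+Z_2)^q\big)=(2^{1-\zeta(q)}-1)\,\mathbf E\big((Z_1+Z_2)^q\big)\le Cw^q .$$

The variable on the left is at least $(2-2^q)\min(Z_1,Z_2)^q$. By association, $\mathbf P(\min(Z_1,Z_2)>x)\ge\mathbf P(Z_1>x)^2$. Hence

$$\int_0^\infty\mathbf P(Z_1>x)^2x^{q-1}dx\le Cw^q .$$

We apply the Cauchy–Schwarz inequality for $x\le1/w$ and Markov's inequality for $x>1/w$:

$$A\le2\,\mathbf E(Z_1^{1/2})=\int_0^\infty\mathbf P(Z_1>x)\,x^{-1/2}dx\le Cw^{q/2}w^{-(1-q)/2}+2w^{1/2}\le Cw^{2/5}.$$

The positive term of (12) is at least a constant times $w^{-4/5}$, while $2/\theta\sim w^{-1/2}$. So $\sigma>0$ for small $w$, and (7) concludes the proof. $\square$

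## 4 Intermittency from Second Order Coefficients

The height of the plateau depends on the wavelet, whereas the exponent in (7) does not. This gives an exact expression of the intermittency factor.

**Corollary 4.1** *In the situations of Theorems 3.1, 3.3 and 3.4,*

$$\mu=1+\lim_{l\to\infty}\log_2\frac{\widetilde SX(l+2)-\widetilde SX(l+1)}{\widetilde SX(l+1)-\widetilde SX(l)} .\tag{13}$$

*For a log-normal MRM with $2/3<\lambda^2<1$, formula (13) is false for every wavelet.*

*Proof:* Formula (13) follows from (7) when $\sigma\ne0$. For a log-normal MRM with $\lambda^2>2/3$, the maximum of $\zeta$ is reached inside $(1,2)$, and

$$\kappa=\frac{(2-\lambda^2)^2}{8\lambda^2}=1-\lambda^2+\frac{(3\lambda^2-2)^2}{8\lambda^2}>\theta .$$

If (13) held, the increments of $\widetilde SX$ would have size $2^{-\theta l+o(l)}$, which contradicts (6). $\square$

Formula (13) concerns exact coefficients, and we make no claim about its variance when they are estimated from data. We also do not prove that (6) is sharp for measures with $\zeta'(2)\le0$.

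## A Estimates on the Layers of the Cascade

All scales $a,b,c$ in the appendices are dyadic and at most $1$.

We first represent the cascade with more regular layers. Let $k$ be the even cubic spline equal to $1-6\tau^2+6\tau^3$ on $[0,1/2]$, to $2(1-\tau)^3$ on $[1/2,1]$, and to $0$ beyond. It is the convolution of a triangle function with itself. Direct integration gives, for $0<|\tau|\le1/2$,

$$\ln\frac1{|\tau|}=\int_0^1k(\tau/s)\,\frac{ds}s+\frac98\,k(2\tau/3)+c_0,\qquad c_0=\frac{17}{24}-\ln2>0 .$$

We define independent stationary processes $\omega_b$ and $\omega_*$.

- The layer $\omega_b(t)$ is a Gaussian process of covariance $\lambda^2\int_{b/2}^bk(\tau/s)\,ds/s$, plus the jumps of $P$ in $\Gamma(t)\cap\{b/2<s\le b\}$.
- The top layer $\omega_*(t)$ is a Gaussian process $G$ of covariance $\frac98\lambda^2k(2\tau/3)$, plus a Gaussian constant of variance $\lambda^2c_0$, plus the jumps in $\Gamma(t)\cap\{s>1\}$.

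Constants are added so that the exponential of each layer has mean $1$.

Given the jumps, $M$ is a Gaussian multiplicative chaos over the jump cascade. Kahane's uniqueness theorem [8] states that the law of such a chaos does not depend on how its covariance is written as a sum of continuous, nonnegative, positive definite kernels. On $I$, we may therefore replace $M$ by $e^{\omega_*}\prod_be^{\omega_b}dt$, and similarly for $V$.

The process $G$ is a white noise convolved with a triangle $\Delta$ of half-width $3/4$. If $h$ is smooth and supported in $I$, then $\Delta\star h''=\Delta''\star h$ is a nonzero multiple of $h$ on $I$. Adding $h$ to $G$ on $I$ thus amounts to shifting the white noise by a multiple of $h''$. This proves the equivalence of laws used in Section 3.1.

Let $W_b=e^{\alpha\omega_b}/\mathbf E(e^{\alpha\omega_b})$, and define $W_*$ in the same way. Then $W_b(b\,\cdot)\overset d=W_1$ and $\mathbf E(W_b^q)=2^{q-\xi(q)}$. The layer $W_b$ has *range* $b$, meaning that its restrictions to sets more than $b$ apart are independent. Set

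$$Q_{b,c}=\prod_{b<b'\le c}W_{b'},\qquad Q_b=W_*Q_{b,1},\qquad V_c=\lim_{b\to0}Q_{b,c}\,dt ,$$

so that $V=Q_bV_b$. Let $\mathcal F_b$ be generated by the factors of $Q_b$. With $J_i$ the dyadic intervals of length $b$ that meet $[-1/8,1/8]$, put

$$m_i=b\sup_{J_i}Q_b,\qquad\Sigma_b=\sum_im_i^2,\qquad Z_b=\int fQ_b .$$

Finally, for $p\ge0$, let $\mathbf P^{t,p}$ be the law under which the layers remain independent and each layer $W$ is reweighted by $W(t)^p/\mathbf E(W^p)$. For $\mathcal F_b$-measurable $\Xi\ge0$,

$$\mathbf E\big(Q_b(t)^p\,\Xi\big)=\mathbf E(W_*^p)\,b^{\xi(p)-p}\,\mathbf E^{t,p}(\Xi).\tag{14}$$

We write $\mathbf P^t=\mathbf P^{t,2}$.

**Lemma A.1** *(a) If $|J|\le8b$, every moment of $\sup_JQ_b/\inf_JQ_b$ under $\mathbf P^{t,p}$ is bounded uniformly in $b,t,J$. The same holds for $Q_{b,c}$, and for $q>0$*

$$\mathbf E\big(\sup_JQ_{b,c}^q\big)\le C(b/c)^{\xi(q)-q}.\tag{15}$$

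*(b) For every interval $J$ and scale $c$, $V_c(J)$ has negative moments of all orders. Taking $\alpha=1$ shows that $M$ has full support.*

*Proof:* (a) Let $v(x)$ be the total variation of $\omega_1$ on $[0,x]$. The Gaussian part has a stationary Gaussian derivative, and the other part makes a Poisson number of bounded jumps. So $v(8)$ has all exponential moments, and likewise for the top layer.

Since $y\mapsto e^{ry}-1$ is superadditive, stationarity gives $\mathbf E(e^{rv(x)})\le1+C_rx$ for $x\le8$. After reweighting, the Cauchy–Schwarz inequality gives the bound $1+C_r\sqrt x$. A layer of scale $b'$ is used with $x\le8b/b'$, so the product of these bounds over the layers is bounded. Estimate (15) follows by reweighting with exponent $q$ at a point of $J$.

(b) We have $V_c(J)\ge V_b(J)\inf_JQ_{b,c}$. For small $b$, $J$ contains a number of order $1/b$ of intervals of length $b$, more than $b$ apart. Their masses for $V_b$, divided by $b$, are independent and have a fixed law of mean $1$. Thus $\mathbf P(V_b(J)<\eta)\le e^{-\eta/b}$ for some $\eta>0$.

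By (a), $\mathbf E((\inf_JQ_{b,c})^{-r})\le Cb^{-C_r}$ for every $r>0$. Hence $\mathbf P(V_c(J)<x)\le e^{-\eta/b}+Cb^{-C_r}x^r$. We conclude by taking $b$ of order $(\ln x)^{-2}$. $\square$

The modulus is singular at $0$. The next lemma controls this singularity.

**Lemma A.2** *Under $\mathbf P^{t,p}$, $Z_b$ has a density on $\mathbb C$ bounded uniformly in $b$ and $t$. Hence $\mathbf E^{t,p}(|Z_b|^{-r})\le C_r$ for $0<r<2$, and for $1<p\le2$*

$$\mathbf E\Big(|Z_b|^{1-p}\sum_im_i^p\Big)\le Cb^{\xi(p)-1}.\tag{16}$$

*Proof:* Choose two disjoint intervals on which $f$ stays in small discs around two non-collinear values $z_1,z_2$. Choose nonzero smooth functions $h_1,h_2\ge0$ supported in them, at distance more than a fixed scale $c$ from $t$. Finitely many choices suffice for all $t$.

Under $\mathbf P^{t,p}$, the process $G$ is only shifted by a bounded deterministic function. Project its white noise on the orthogonal functions $h_1''$ and $h_2''$. After rescaling $h_1$ and $h_2$, we obtain on $I$

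$$Q_b=e^{N_1h_1+N_2h_2}\,Q^\perp,$$

where $N=(N_1,N_2)$ is a standard Gaussian vector independent of $Q^\perp$.

Given $Q^\perp$, $Z_b$ is the sum of a function of $N_1$ and a function of $N_2$. Its derivative in $N_i$ equals $\int h_ie^{N_ih_i}Q^\perp$ times a point of the disc around $z_i$. The map $N\mapsto Z_b$ is therefore injective. Its Jacobian is at least $C^{-1}e^{-C|N|}q_1q_2$ in absolute value, where $q_i=\int h_iQ^\perp$. The conditional density of $Z_b$ is thus at most $C/(q_1q_2)$.

The top layer and the finitely many layers above $c$ contribute a factor to $Q^\perp$ whose infimum has all negative moments. On the support of $h_i$, the other layers are unaffected by the reweighting. Jensen's inequality and Lemma A.1(b) give

$$\mathbf E^{t,p}(q_i^{-2})\le C\,\mathbf E(V_c(h_i)^{-2})<\infty ,$$

which bounds the density.

For (16), apply (14) at a point of each $J_i$, then Hölder's inequality and Lemma A.1(a). Each of the $O(1/b)$ terms is at most $Cb^{\xi(p)}$. $\square$

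**Lemma A.3** *If $\xi'(2)>0$, then under $\mathbf P^t$, as $a\to0$, $\Sigma_a\to0$ and $Z_a$ converges to a variable $Z^t$, both in probability.*

*Proof:* Choose $q\in(0,1)$ such that $\gamma=\xi(2+q)-\xi(2)>0$. For $c\ge a$, consider the intervals $J_i$ of length $a$ whose distance to $t$ lies in $(c,2c]$. For these intervals,

$$\sum m_i\le\sup_{|u-t|\le3c}Q_c(u)\cdot\sum a\sup_{J_i}Q_{a,c}.$$

The two factors are independent. By (14) and Lemma A.1(a), the first has a moment of order $q$ at most $Cc^{\gamma-q}$. The second is unaffected by the reweighting and has mean at most $Cc$. Hence $\mathbf E^t((\sum m_i)^q)\le Cc^\gamma$. The intervals within distance $a$ of $t$ obey the same bound with $c=a$.

Summing over $c$, for any scale $r\ge a$, the total of the $m_i$ within distance $r$ of $t$ has a moment of order $q$ at most $Cr^\gamma$.

Farther than $r$ from $t$, we have $Q_a=Q_rQ_{a,r}$, and $Q_{a,r}$ is unaffected by the reweighting. This part of $Z_a$ converges by the martingale convergence theorem. By (15), the corresponding part of $\Sigma_a$ is at most $\sup_IQ_r^2$ times a variable of mean $O(a^\theta)$, and $\theta>0$. We let $a\to0$ and then $r\to0$. $\square$

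## B Proof of Theorem 2.1

Let $p\in(1,2]$ maximize $\xi$ on $[1,2]$. Then $\kappa=\xi(p)-1$. Put $\beta=\xi(p)/p$. Since $\xi(p)<p\le2$, we have $\beta>\kappa$.

Let $X_\varepsilon$ be the measure, or the white noise, built from the layers of scale at most $\varepsilon$. Up to a constant factor, $X=Q_\varepsilon X_\varepsilon$. For $b\ge\varepsilon$, define

$$X_b=Q_{\varepsilon,b}X_\varepsilon,\qquad K_b=\mathbf E(|X_b\star\psi^\varepsilon|),\qquad Y^b=|X_b\star\psi^\varepsilon|/K_b .$$

The process $Y^b$ is stationary, has mean $1$ and range $2b$, and is independent of $\mathcal F_b$.

Jensen's inequality gives $K_b\ge K_\varepsilon$. Also $K_\varepsilon>0$. This is clear for the walk. For the measure, conditioning on $W_\varepsilon$ gives $W_\varepsilon\star\psi^\varepsilon$, whose variance is positive because $W_\varepsilon$ has a nonzero spectral density and $\hat\psi\neq0$ almost everywhere. By scaling and the moment bounds of [2], every bounded deterministic $\chi$ satisfies

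$$\|X_\varepsilon(\chi\,\psi^\varepsilon(t-\cdot))\|_p\le CK_\varepsilon\sup_{I_t}|\chi| .\tag{17}$$

We repeatedly use the following bound. Let $U$ be a stationary signed random measure of mean zero and range $2b$, independent of $\mathcal F_b$, with $\|\,|U|([0,b])\,\|_q\le\eta b$. Split the intervals $J_i$ into four classes whose contributions are independent given $\mathcal F_b$. The Marcinkiewicz–Zygmund inequality gives

$$\mathbf E\big(|U(fQ_b)|^q\mid\mathcal F_b\big)\le C\eta^q\begin{cases}\sum_im_i^q&\text{if }1\le q\le2,\\ \Sigma_b^{q/2}&\text{if }q\ge2.\end{cases}\tag{18}$$

**Step 1: moving one layer out of the modulus.** Let $W=W_{2b}$ and $D_b=Y^{2b}-WY^b$. We prove that for every interval $J$ of length $2b$,

$$\Big\|\int_J|D_b|\Big\|_p\le Cb\,(\varepsilon/b)^\beta,\qquad\Big\|\int_JY^b\Big\|_p\le Cb .\tag{19}$$

Let $e(t)=|X_{2b}\star\psi^\varepsilon(t)-W(t)\,X_b\star\psi^\varepsilon(t)|$. Apply (17) conditionally with $\chi=(W-W(t))Q_{\varepsilon,b}$, and then (15). Given $W$, the $\mathbf L^p$ norm of $e(t)$ is at most

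$$CK_\varepsilon\,(\varepsilon/b)^{\beta-1}\operatorname{osc}_{I_t}W .$$

The integral of $\operatorname{osc}_{I_t}W$ over $J$ is at most $\varepsilon$ times the variation of $W$ on an interval of length $3b$, which has bounded moments. Minkowski's inequality gives $\|\int_Je\|_p\le CK_\varepsilon b(\varepsilon/b)^\beta$.

The same computation with exponent $1$ gives $|K_{2b}-K_b|\le\mathbf E(e(t))\le CK_\varepsilon\varepsilon/b$. Therefore

$$|D_b|\le e/K_\varepsilon+C(\varepsilon/b)\,WY^b .$$

By (15) and (17), $\|Y^b(t)\|_p\le C(\varepsilon/b)^{\beta-1}$. This proves the first bound of (19). Applied to the top layer, the argument gives

$$\|Y(f)-Y^1(fW_*)\|_p\le C\varepsilon^\beta.\tag{20}$$

For the second bound of (19), write

$$Y^b=Q_{\varepsilon,b}+Q_{\varepsilon,b}(Y^\varepsilon-1)+\sum_{\varepsilon\le c<b}Q_{2c,b}D_c$$

and integrate over $J$. By Jensen's inequality, the first term has norm at most $\|V_b(J)\|_p\le Cb$. To the other terms we apply (15) and the argument of (18), with $Q_{\cdot,b}\mathbf 1_J$ as the weight. The term of index $c$ has norm at most $Cb(\varepsilon/c)^\beta(c/b)^{\kappa/p}$, and the second term obeys this bound with $c=\varepsilon$. The sum is at most $Cb$.

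**Step 2: moving all coarse layers.** Let $\phi(z)=|z|$ on $\mathbb C=\mathbb R^2$, and define $\mathcal E_b(U)=\mathbf E(\phi(U(fQ_b)))$. Then $\widetilde K=\mathcal E_b(V_b)$ for every $b$.

Since $|\nabla\phi(z+x)-\nabla\phi(z)|\le2\min(1,|x|/|z|)$, we have

$$|\phi(z+d)-\phi(z+d')-\nabla\phi(z)\cdot(d-d')|\le2|d-d'|\,(|d|+|d'|)^{p-1}|z|^{1-p}.\tag{21}$$

Take $z=Z_{2b}$, $z+d=Y^{2b}(fQ_{2b})$ and $z+d'=Y^b(fQ_b)$. Then $d-d'=D_b(fQ_{2b})$ is centered given $\mathcal F_{2b}$, so the linear term has mean zero. The conditional Hölder inequality, (18), (19) and (16) give

$$|\mathcal E_{2b}(Y^{2b})-\mathcal E_b(Y^b)|\le C(\varepsilon/b)^\beta\,\mathbf E\Big(|Z_{2b}|^{1-p}\sum_im_i^p\Big)\le C(\varepsilon/b)^\beta b^\kappa .$$

We sum over $b\ge a=R\varepsilon$ and add (20). Since $\beta>\kappa$,

$$|\widetilde SX(l)-\mathcal E_a(Y^a)|\le CR^{\kappa-\beta}\varepsilon^\kappa,\tag{22}$$

with $C$ independent of $R$. The same use of (21), with $z=Z_\varepsilon$, gives $|\mathcal E_\varepsilon(Y^\varepsilon)-\mathcal E_\varepsilon(V_\varepsilon)|\le C\varepsilon^\kappa$. Together with (22) for $R=1$, this proves (6).

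**Step 3: expansion for fixed $R$.** Suppose that $\xi'(2)>0$, so that $p=2$ and $\kappa=\theta$. Choose $q\in(2,3)$ with $\xi(q)>1$ and $\zeta(\alpha q)>1$. Then (17) also holds with exponent $q$.

Let $U$ be $Y^a$ or $V_a$. After rescaling time by $a$, its law does not depend on $\varepsilon$, and $\|U([0,a])\|_q\le C_Ra$. In the variables $t$ and $t'=t+a\tau$, its covariance measure is $a\,dt\,\gamma_U(d\tau)$, where $\gamma_U$ is a fixed finite signed measure on $[-2,2]$.

Put $d=U(fQ_a)-Z_a$, and let $H_z$ be the Hessian of $\phi$, so that $H_z[x,x]=(\operatorname{Im}\bar zx)^2/|z|^3$. Taylor's formula gives

$$\big|\phi(z+d)-\phi(z)-\nabla\phi(z)\cdot d-\tfrac12H_z[d,d]\big|\le C\,\frac{|d|^2}{|z|}\min\Big(1,\frac{|d|}{|z|}\Big).$$

At $z=Z_a$ the linear term has mean zero. By (18), the conditional mean of the right side is at most $C_R\Sigma_a\Xi_a$, where

$$\Xi_a=|Z_a|^{-1}\min\big(1,\Sigma_a^{1/2}/|Z_a|\big)^{q-2}.$$

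Let $J(t)$ be the interval $J_i$ that contains $t$. Formula (14) gives

$$\mathbf E(\Sigma_a\Xi_a)=\mathbf E(W_*^2)\,a^\theta\int\mathbf E^t\Big(\frac{\sup_{J(t)}Q_a^2}{Q_a(t)^2}\,\Xi_a\Big)dt .$$

By Lemmas A.2 and A.3, $\Xi_a$ tends to $0$ in $\mathbf P^t$-probability and is uniformly bounded in $\mathbf L^{3/2}(\mathbf P^t)$. Lemma A.1(a) and dominated convergence show that the remainder has mean $o(a^\theta)$.

For the quadratic term, let $\rho_a=Q_a(t+a\tau)/Q_a(t)$. Conditioning on $\mathcal F_a$ and using (14),

$$\mathbf E(H_{Z_a}[d,d])=\mathbf E(W_*^2)\,a^\theta\iint\mathbf E^t\big(\rho_a\,H_{Z_a}[f(t),f(t+a\tau)]\big)\,dt\,\gamma_U(d\tau).$$

The integrand is bounded, by Lemmas A.1 and A.2. Lemmas A.2 and A.3 show that $H_{Z_a}\to H_{Z^t}$ in $\mathbf L^{3/2}(\mathbf P^t)$.

We may therefore replace $Z_a$ by $Z_c$, with an error that is small uniformly in $a\le c$ when $c$ is small. For fixed $c$, the factor $Q_c(t+a\tau)/Q_c(t)$ of $\rho_a$ tends to $1$ in every $\mathbf L^r$. The remaining factor is independent of $Z_c$, and its mean tends to

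$$\varrho(\tau)=\prod_{n\ge1}\frac{\mathbf E\big(W_1(0)W_1(2^{-n}\tau)\big)}{\mathbf E(W_1^2)} .$$

This product exists because its factors lie in $[0,1]$. Letting $a\to0$ and then $c\to0$, the integrand converges to $\varrho(\tau)\,\mathbf E^t(H_{Z^t}[f(t),f(t)])$.

Subtracting the expansions for the two choices of $U$ gives

$$\mathcal E_a(Y^a)-\widetilde K=(\Lambda\sigma_R+o(1))\,\varepsilon^\theta,\tag{23}$$

where

$$\Lambda=\frac12\int\mathbf E^t\big(H_{Z^t}[f(t),f(t)]\big)\,dt,\qquad\sigma_R=\mathbf E(W_*^2)\,R^\theta\int\varrho\,d(\gamma_{Y^a}-\gamma_{V_a}).$$

The variable $Z^t$ inherits a bounded density from Lemma A.2, so $0<\Lambda<\infty$.

**Step 4: conclusion.** By (22) and (23),

$$\limsup_{\varepsilon\to0}\big|\varepsilon^{-\theta}(\widetilde SX(l)-\widetilde K)-\Lambda\sigma_R\big|\le CR^{\theta-\beta}.$$

Since $\beta>\theta$, $\sigma_R$ converges to a limit $\sigma$ as $R\to\infty$, and (7) follows.

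To prove (8), repeat Steps 2 and 3 with $g$ in place of $f$ and $\phi(z)=z^2$. Inequality (21) holds with right side $|d-d'|(|d|+|d'|)$, and $\mathbf E(\Sigma_b)\le Cb^\theta$ replaces (16). The top layer is handled by (20), since $Y^1(gW_*)$ is bounded in $\mathbf L^2$ by (19). Taylor's formula is now exact and the Hessian is constant, so $\Lambda$ becomes $\|g\|_2^2$. The numbers $\sigma_R$ involve neither $\phi$ nor the test function and are unchanged. This proves (8). $\square$
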